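# LEARNING KERNEL COMBINATION FOR SPECTRAL CLUSTERING FROM $N^{2/3}$ NOISY PAIRWISE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many noisy pairwise constraints are needed to cluster $N$ points when some unknown combination of $m$ base kernels is good for spectral clustering. The kernels may be arbitrary similarity graphs, and the noise rates are unknown. Given one bounded kernel that weakly distinguishes the classes, exhaustive search needs $O(m\log N)$ constraints. We give a polynomial-time algorithm that needs $\widetilde O(m^3N^{2/3})$, and prove that the exponent $2/3$ is optimal for polynomial-time algorithms if learning parity with noise is subexponentially hard. Without the weakly informative kernel, the optimal exponent is $1$.

***Index Terms*—** kernel learning, pairwise constraints, spectral clustering, computational lower bounds

## 1. INTRODUCTION

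Spectral clustering depends on a good similarity graph, and a common way to build one is to combine several base kernels. Yang, Jin and Jain [18] learn the combination from noisy pairwise constraints and then run spectral clustering. They estimate the sufficient statistics of a logistic model and prove that, when the noise rates are known, their weights approach those obtained from clean constraints. This leaves open whether the classes are recovered whenever some combination would reveal them. Fitting the constrained pairs cannot ensure this. Spectral clustering often succeeds with sparse kernels that connect a class through long chains of neighbors, and $o(N)$ random pairs are likely to miss every edge of a bounded-degree kernel.

Several methods learn the graph directly, by optimizing an eigenvector loss [3], combining kernels derived from Laplacians [2], or tuning the weights of a multilayer graph [17]. They are not guaranteed to match the combination with the best eigengap. The available theory has one of two restrictions: (i) it analyzes a given aggregation rule under a random block model [7, 13], or (ii) it learns a constant number of graph parameters from many problem instances [4]. We know of no earlier polynomial-time guarantee against the best combination of arbitrarily many arbitrary graphs.

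This paper gives such a guarantee and determines its cost. About $N^{2/3}$ noisy constraints suffice, so almost all points appear in no constraint. Beyond the eigengap, we only need one bounded kernel that weakly distinguishes the classes. For two classes, this means that its sufficient statistic in the sense of [18] is bounded away from zero. Under a standard hardness assumption, no polynomial-time method achieves a smaller exponent, although $O(m\log N)$ constraints contain enough information. When no such kernel is available, $O(N)$ constraints suffice and $o(N/\log N)$ do not.

## 2. A FLOW-BASED APPROACH

This section develops the algorithm together with its analysis, starting from the model.

The points $[N]$ are divided into $k\ge2$ classes, each holding at least a fraction $\pi$ of them. The class of $u$ is $c(u)$. The base kernels $K_1,\dots,K_m$ are symmetric $N\times N$ matrices with non-negative rational entries. We view $K_j$ as a weighted graph whose edges have *color* $j$, and write $\mathrm{cut}_j$ for the total weight of its edges between different classes. For $\mathbf w\in\mathbb R_+^m$, let $L_{\mathbf w}$ be the unnormalized Laplacian of $\sum_jw_jK_j$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Define

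$$\delta(\mathbf w)=\frac{\sum_jw_j\,\mathrm{cut}_j}{N\lambda_{k+1}(L_{\mathbf w})},\qquad \delta^*=\inf_{\mathbf w:\ \lambda_{k+1}(L_{\mathbf w})>0}\delta(\mathbf w).$$

A small $\delta(\mathbf w)$ is the unnormalized form of the usual condition for spectral clustering [14]. It places the class indicator vectors within total squared distance $2\delta(\mathbf w)N$ of the span of the bottom $k$ eigenvectors. In particular, $\delta^*=0$ if the classes are the connected components of some combination. We assume $\delta^*<\infty$.

We observe $n$ independent constraints $(u,v,\widehat y)$, with $u,v$ independent and uniform in $[N]$. The true label is $y=1$ if $c(u)=c(v)$ and $y=-1$ otherwise. As in [18], the noise is independent of the pair given $y$. Positive and negative labels are flipped with unknown probabilities $\rho_+$ and $\rho_-$, where $1-\rho_+-\rho_-\ge\beta>0$.

A *reference kernel* is a given kernel $\kappa_0(u,v)=\langle\phi(u),\phi(v)\rangle$ with $\|\phi(u)\|\le1$, for which the vectors $\mu_c=\frac1N\sum_{c(v)=c}\phi(v)$ have pairwise distances at least $\alpha>0$. Let $R$ be the ratio of the largest of these distances to the smallest. For two classes, $R=1$ and $\|\mu_1-\mu_2\|^2=\mathrm E[y\,\kappa_0(u,v)]$. Considering the two smallest classes shows that $\alpha\le2/k$.

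The learner knows $k,\alpha,\beta$. Running time is measured in the input length, and we ignore rounding errors in matrix factorizations.

**Table 1.** Notation for the analysis

| Symbol | Meaning |
|---|---|
| $\theta_u$ | $\mathrm E[\widehat y\,\phi(v)\mid u]$, of norm at most $1$ |
| $\Theta$ | the matrix with rows $\theta_u$ |
| $\Delta,\ D$ | smallest and largest distance between $\theta_u,\theta_v$ with $c(u)\ne c(v)$ |
| $\gamma_j$ | $D^2\,\mathrm{cut}_j/N$, the unknown cost of kernel $j$ |
| $S(A)$ | $\frac1N\sum_{u,v}A(u,v)\langle\theta_u,\theta_v\rangle$ |

The noise model gives $\theta_u=(2\rho_--1)\sum_c\mu_c+2(1-\rho_+-\rho_-)\mu_{c(u)}$. Hence $\theta_u$ depends only on the class of $u$, with $\Delta\ge2\alpha\beta$ and $D=R\Delta\le2$. It is enough to estimate $\Theta$.

The difficulty is that a few edges between classes can ruin a combination while being too rare to detect. The main idea is that a candidate $\mathbf w$ always yields one of two things: a subspace of small dimension that nearly contains $\Theta$, or an estimable statistic that exposes one base kernel as costly. We begin with estimation. As in [11], a quadratic statistic can be much cheaper to estimate than the underlying vector.

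For a batch of $b$ constraints, let $Z=\frac Nb\sum_i\widehat y_i\,e_{u_i}\phi(v_i)^\top$, so that $\mathrm EZ=\Theta$.

**Lemma 1.** *Every matrix $A$ satisfies $\mathrm E\|A(Z-\Theta)\|_F^2\le\frac Nb\|A\|_F^2$. Moreover, let $\mathcal A$ be a fixed finite family of matrices satisfying*

$$\frac{2\|A\|^2}{b}+\frac{\|A\|_F^2}{b^2}\le\frac{\xi^2}4,\tag{1}$$

*where $\|A\|$ is the operator norm. From $O(b\log(2|\mathcal A|))$ constraints we obtain estimates $\widehat S(A)$, each computable in polynomial time, such that with probability $0.99$ we have $|\widehat S(A)-S(A)|\le\xi$ for all $A\in\mathcal A$.*

*Proof.* The matrix $Z$ is an average of $b$ independent terms. Bounding the variance of each by its second moment gives the first claim, and also $\mathrm{Var}\langle F,Z\rangle\le\frac Nb\|F\|_F^2$ for every matrix $F$. Let $Z'$ come from an independent batch. Then $\langle Z,AZ'\rangle/N$ has mean $S(A)$. Conditioning on $Z'$ gives

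$$\mathrm{Var}\langle Z,AZ'\rangle\le\frac Nb\Big(\|A\Theta\|_F^2+\frac Nb\|A\|_F^2\Big)+\frac Nb\|A^\top\Theta\|_F^2.$$

Since $\|\Theta\|_F^2\le N$, the variance of $\langle Z,AZ'\rangle/N$ is at most the left side of (1). Its error therefore exceeds $\xi$ with probability at most $1/4$. Take the median of $O(\log(2|\mathcal A|))$ independent copies and apply a union bound. ∎

To construct the statistics, we route flow through the combined graph, in the spirit of canonical paths [15]. A *path* is a simple path with colored edges, possibly consisting of one vertex. Given $H\subseteq[N]$, the *head* of a path is the part strictly before its first vertex in $H$. A path that avoids $H$ is its own head.

**Lemma 2.** *Let $\mathbf w\ge0$, $G=(I+L_{\mathbf w})^{-1}$ and $1\le\tau\le N$. In deterministic polynomial time we can find weights $\nu(p)\ge0$ on at most $4mN^3$ paths, invariant under reversal, and a set $H$ of size $O(\frac N\tau\log^2(mN))$, such that:*

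*(a) the paths from $u$ to $v$ have total weight $G(u,v)$;*

*(b) the paths using the edge $\{x,x'\}$ of color $j$ have total weight at most $2w_jK_j(x,x')$;*

*(c) every head has at most $\tau$ vertices, and every vertex lies in heads of total weight at most $\tau$.*

*Proof.* The matrix $G$ is symmetric and non-negative, with row sums $1$. Fix $u$ and put $g=Ge_u$, so that $g+L_{\mathbf w}g=e_u$. Whenever $g(x)>g(x')$, send flow $w_jK_j(x,x')(g(x)-g(x'))$ from $x$ to $x'$ in color $j$. Also send flow $g(v)$ from each $v$ to an extra ground vertex. This is an acyclic unit flow from $u$ to the ground, so it decomposes into at most $2mN^2$ paths.

Delete the ground from these paths, collect them over all $u$, and split each weight equally between the path and its reversal. This gives (a). Part (b) follows from $\sum_u|G(x,u)-G(x',u)|\le2$.

Call the total weight of the heads containing a vertex its *load*. Enlarging $H$ only shortens heads and lowers loads. Start with $H=\emptyset$ and $W=[N]$, and repeat the following while $W\neq\emptyset$.

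Put $t=\lceil\tau|W|/(2N)\rceil$. For each path with at least $t$ vertices in $W$, form the set of the first $t$ of them. Add to $H$ a greedy hitting set for these sets. Each greedy choice hits at least a fraction $t/|W|\ge\tau/(2N)$ of the remaining sets, so $O(\frac N\tau\log(mN))$ vertices are added. Every head now has at most $t-1$ vertices in $W$. The loads on $W$ therefore sum to at most $N(t-1)<\tau|W|/2$. Replace $W$ by its vertices of load greater than $\tau$, which at least halves it.

The process ends after $O(\log N)$ rounds with all loads at most $\tau$. The first round already bounds the length of every head. ∎

Much of the flow may pass through a single vertex of $H$, whose class we cannot estimate. The next lemma removes these vertices by joining paths that enter them in the same color.

**Lemma 3.** *Suppose $L_{\mathbf w}$ has at most $k'$ eigenvalues below $1/2$. For $1\le\tau\le N$, we can compute in deterministic polynomial time matrices $A_1,\dots,A_m$ and an orthogonal projection $P$, without using any constraint, such that:*

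*(a) $\|A_j\|\le2\tau$ and $\|A_j\|_F^2\le4N\tau$;*

*(b) $|S(A_j)|\le2w_j\gamma_j$;*

*(c) $\frac1N\|\Theta-P\Theta\|_F^2\le6\sum_jS(A_j)$;*

*(d) $\operatorname{rank}P\le k'+O(\frac{mN}\tau\log^2(mN))$.*

*Proof.* Take $\nu$ and $H$ from Lemma 2. A path that starts outside $H$ and meets $H$ has a *gate* $(h,j)$, consisting of its first vertex in $H$ and the color of the edge entering that vertex. Let $\nu_{h,j}$ be the total weight of paths with this gate.

We define a weighted family $\nu'$ of walks. Keep every path that avoids $H$. For each ordered pair $(p,p')$ with the same gate $(h,j)$, add the following walk with weight $\nu(p)\nu(p')/\nu_{h,j}$: follow the head of $p$, take one step of color $j$ to the last vertex of the head of $p'$, and follow that head backwards. The family $\nu'$ is invariant under reversal. Writing $\omega^0,\omega^1$ for the first and last vertices of a walk $\omega$, set

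$$A_j=\sum_\omega\nu'(\omega)\sum_{\substack{\text{steps }x\to x'\text{ of }\omega\\ \text{of color }j}}e_{\omega^0}(e_x-e_{x'})^\top.$$

(a) Each visit of a walk to a vertex contributes a coefficient in $\{-1,0,1\}$. The walks starting at $u$ have total weight at most $1$. Each walk makes at most $2\tau$ visits, and at most two to any one vertex. The visits to any vertex have total weight at most $2\tau$. Thus the entries of $A_j$ are at most $2$ in absolute value, and its absolute row and column sums are at most $2\tau$. Both bounds follow.

(b) Averaging each walk with its reversal gives

$$S(A_j)=\frac1{2N}\sum_\omega\nu'(\omega)\sum_{\substack{x\to x'\\ \text{of color }j}}\langle\theta_{\omega^0}-\theta_{\omega^1},\ \theta_x-\theta_{x'}\rangle.$$

Only steps between different classes contribute, each by at most $D^2$ in absolute value. If a step that bypasses $h$ joins different classes, so does one of the two edges into $h$ that it replaces, and that edge has the same color. Each original path $p$ is used with total weight at most $2\nu(p)$. By Lemma 2(b), the contributing steps have total weight at most $4w_j\,\mathrm{cut}_j$, which proves (b).

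(c) Summing over colors telescopes each walk. Hence $A=\sum_jA_j$ is symmetric and

$$f^\top Af=\tfrac12\sum_\omega\nu'(\omega)\big(f(\omega^0)-f(\omega^1)\big)^2.\tag{2}$$

Let $P$ project onto the eigenvectors of $A$ with eigenvalues below $1/6$. Then $I-P\preceq6A$, which proves (c).

(d) Consider the vectors $f$ that vanish on $H$, are orthogonal to the eigenvectors of $L_{\mathbf w}$ with eigenvalues below $1/2$, and satisfy $\sum_p\nu(p)f(p^0)=0$ over the paths of each gate. They form a subspace of codimension at most $k'+(m+1)|H|$. For such $f$, the joined walks contribute to (2) exactly

$$\sum_{p\text{ meets }H}\nu(p)f(p^0)^2\ \ge\ \tfrac14\sum_{p\text{ meets }H}\nu(p)\big(f(p^0)-f(p^1)\big)^2,$$

where the inequality uses the reversal invariance of $\nu$. Adding the paths that avoid $H$ and using Lemma 2(a), we get

$$f^\top Af\ge\tfrac14\sum_{u,v}G(u,v)\big(f(u)-f(v)\big)^2=\tfrac12f^\top(I-G)f\ge\tfrac16\|f\|^2.$$

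The min–max principle gives (d). ∎

Lemma 3 explains the exponent. Up to factors in the other parameters, estimating the statistics costs $\tau^2+\sqrt{N\tau}$ constraints, and estimating $P\Theta$ costs $N/\tau$. These balance at $\tau=N^{1/3}$.

It remains to choose $\mathbf w$. We maintain lower bounds $\mathbf q$ on the costs $\boldsymbol\gamma$ and look for the cheapest well-connected combination, using a variant of the fastest-mixing program [16]:

$$\min_{\mathbf w\in[0,M]^m,\ X\succeq0}\ \mathbf q^\top\mathbf w\qquad\text{s.t.}\quad L_{\mathbf w}+X\succeq I,\quad\operatorname{tr}X\le k.\tag{3}$$

Here $M=12N^3/K_{\min}$, where $K_{\min}$ is the smallest positive kernel entry. The ellipsoid method deterministically finds a point whose objective is at most the optimum plus $\xi$, with the last two constraints relaxed to $L_{\mathbf w}+X\succeq\frac34I$ and $\operatorname{tr}X\le k+1$. Call its weights $\mathbf w(\mathbf q)$.

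**Lemma 4.** *Program (3) is feasible, and $L_{\mathbf w(\mathbf q)}$ has at most $4k+4$ eigenvalues below $1/2$. If $0\le\mathbf q\le\boldsymbol\gamma$, then $\mathbf q^\top\mathbf w(\mathbf q)\le2D^2\delta^*+\xi$.*

*Proof.* Take any $\mathbf w$ scaled so that $\lambda_{k+1}(L_{\mathbf w})=1$, and put $w_j'=\min(w_j,M/2)$. This raises the resistance of each edge of the combined graph by at most $1/(6N^3)$.

By Thomson's principle, $f^\top(I+L_{\mathbf w})^{-1}f$ is the least energy of a flow carrying the supplies $f$ to a ground joined to every vertex by a unit resistor. The optimal flow is a superposition of acyclic unit flows, so it carries at most $\|f\|_1\le\sqrt N\|f\|$ on each of the fewer than $N^2$ graph edges. Using the same flow for $\mathbf w'$ shows that

$$(I+L_{\mathbf w'})^{-1}\preceq(I+L_{\mathbf w})^{-1}+I/6.$$

Hence $\lambda_{k+1}(L_{\mathbf w'})\ge1/2$. So $2\mathbf w'$ is feasible, with $X$ the projection onto the bottom $k$ eigenvectors. If $\mathbf q\le\boldsymbol\gamma$, its objective is at most $2\boldsymbol\gamma^\top\mathbf w=2D^2\delta(\mathbf w)$. Take the infimum over $\mathbf w$.

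Finally, each orthonormal eigenvector of $L_{\mathbf w(\mathbf q)}$ with eigenvalue below $1/2$ contributes at least $1/4$ to $\operatorname{tr}X$. ∎

The bounds $q_j$ move on a grid. Let $\mathcal G_j$ consist of $0$ and all powers of two lying in $[\alpha^2\beta^2t/N,\ 2Nt]$ for some positive entry $t$ of $K_j$. If $\gamma_j>0$, taking $t$ to be the heaviest edge between classes shows that

$$\mathcal G_j\text{ contains a point of }(\gamma_j/2,\ \gamma_j].\tag{4}$$

Put $\Lambda=\log(mN/(\alpha\beta))$. Then $|\mathcal G_j|=O(N^2\Lambda)$, so there are $e^{O(m\Lambda)}$ grid vectors $\mathbf q$.

**Algorithm.** Given $\varepsilon\in(0,1)$, set $\tau=\lceil N^{1/3}\rceil$, $\mathbf q=0$ and $\xi=c_0\varepsilon\alpha^2\beta^2/m$, for a small absolute constant $c_0$.

1. Compute $\mathbf w=\mathbf w(\mathbf q)$ and the matrices $A_j,P$ of Lemma 3.
2. If $\widehat S(A_j)>4w_jq_j+\xi$ for some $j$, move $q_j$ to the next point of $\mathcal G_j$ and return to step 1. Abort if there is no next point. All rounds use the same constraints.
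3. Otherwise, form $Z$ from $\lceil100\operatorname{rank}P/(m\xi)\rceil$ fresh constraints. Cluster the rows of $PZ$ with a constant-factor $k$-means algorithm [10].

**Theorem 5.** *There is an absolute constant $C$ with the following property. If $CR^2\delta^*+\varepsilon<\pi$, then with probability at least $0.98$ the algorithm misclassifies at most $(CR^2\delta^*+\varepsilon)N$ points, up to renaming the classes. It runs in polynomial time and uses*

$$n=O\!\left(\frac{m^3\Lambda^2}{\varepsilon^2\alpha^4\beta^4}\,N^{2/3}\right)$$

*constraints.*

*Proof.* There are at most $\sum_j|\mathcal G_j|$ rounds, so the running time is polynomial.

The matrices $A_j$ are determined by $\mathbf q$ and the base kernels. Apply Lemma 1 to the family of all these matrices over all grid vectors. By Lemma 3(a), condition (1) holds with $b=O(N^{2/3}/\xi^2)$. Thus $O(m\Lambda N^{2/3}/\xi^2)$ constraints make every estimate accurate to $\xi$ with probability $0.99$. Assume this event. By Lemmas 3(d) and 4 and the bound $k\le2/\alpha$, step 3 also stays within the stated budget.

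The invariant $\mathbf q\le\boldsymbol\gamma$ holds throughout. Indeed, when $q_j$ is raised, Lemma 3(b) gives $2w_j\gamma_j\ge S(A_j)>4w_jq_j$. So $\gamma_j>2q_j$, and by (4) the next grid point exists and is at most $\gamma_j$.

On reaching step 3, we have $S(A_j)\le4w_jq_j+2\xi$ for every $j$. Lemmas 3(c) and 4 give

$$\tfrac1N\|\Theta-P\Theta\|_F^2\le6\big(4\mathbf q^\top\mathbf w+2m\xi\big)\le48D^2\delta^*+36m\xi.$$

By Lemma 1 and Markov's inequality, $\frac1N\|P(Z-\Theta)\|_F^2\le m\xi$ with probability $0.99$. Therefore

$$E:=\|PZ-\Theta\|_F^2\le(48D^2\delta^*+37m\xi)N.$$

The rounding argument is standard [12]. The matrix $\Theta$ has $k$ distinct rows, so it is a $k$-means solution of cost $E$. The centers $\bar\theta_u$ assigned by the algorithm thus satisfy $\sum_u\|\bar\theta_u-\theta_u\|^2=O(E)$. The number of points with $\|\bar\theta_u-\theta_u\|\ge\Delta/2$ is $O(E/\Delta^2)$, which is at most $(CR^2\delta^*+\varepsilon)N$ for suitable $C$ and $c_0$. This is less than the size of any class. So each of the $k$ disjoint open balls of radius $\Delta/2$ around the class vectors contains exactly one center, and all other points are clustered correctly. ∎

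Theorem 5 requires only a constant eigengap ratio. Its sample size does not depend on the degrees, the range of the edge weights, or the mixing time within a class. With unlimited computation, the factor $N^{2/3}$ disappears.

**Proposition 6.** *Exhaustive search achieves the accuracy of Theorem 5 with $O(m\Lambda/(\varepsilon^2\alpha^4\beta^4))$ constraints.*

*Proof.* Put $\xi=c_0\varepsilon\alpha^2\beta^2$. For each grid vector $\mathbf q$, let $P_{\mathbf q}$ project onto the eigenvectors of $L_{\mathbf w(\mathbf q)}$ with eigenvalues below $1/2$. Its rank is at most $4k+4$. By (4), some grid vector satisfies $\boldsymbol\gamma/2\le\mathbf q\le\boldsymbol\gamma$. For this vector,

$$S(I-P_{\mathbf q})\le2S(L_{\mathbf w(\mathbf q)})\le2\boldsymbol\gamma^\top\mathbf w(\mathbf q)\le8D^2\delta^*+4\xi.$$

Lemma 1 with $b=O(\xi^{-2})$ estimates every $S(P_{\mathbf q})$ to within $\xi$. The projection $P$ with the largest estimate has $\frac1N\|\Theta-P\Theta\|_F^2\le8D^2\delta^*+6\xi$. Finish as in Theorem 5, using $O(k/\xi)$ fresh constraints. ∎

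In the citation data of [18], the number of constraints per document is a small constant. A sufficiently large constant removes the need for a reference kernel.

**Corollary 7.** *Suppose $k,\pi,\beta$ are known, no reference kernel is given, $\varepsilon\le\pi/2$, and $\delta^*\le c_1\beta\pi^3$ for a small absolute constant $c_1$. With probability $0.95$, a polynomial-time algorithm misclassifies at most $(4C\delta^*+\varepsilon)N$ points using*

$$O\big(N/(\beta^2\pi^4)\big)+N^{2/3}\operatorname{poly}(m,\log N,1/\varepsilon,1/\beta)$$

*constraints.*

*Proof.* We first build a reference kernel, following the use of Grothendieck's inequality in [8]. The matrix

$$F(u,v)=\Pr(\widehat y=1\mid u,v)=\rho_-+(1-\rho_+-\rho_-)\mathbf 1[c(u)=c(v)]$$

is positive semi-definite with diagonal at most $1$. As a reference kernel, its squared class distances are at least $2\beta\pi^2$.

Let $\widehat F=\frac{N^2}n\sum_{i:\widehat y_i=1}e_{u_i}e_{v_i}^\top$, and write $\|X\|_{\infty\to1}=\max_{f,f'\in\{\pm1\}^N}f^\top Xf'$. Hoeffding's inequality and a union bound give $\|\widehat F-F\|_{\infty\to1}\le\beta\pi^2N^2/5$ with probability $0.99$, for $n=O(N/(\beta^2\pi^4))$. This norm has a semidefinite relaxation lying between it and twice it [1]. Minimize the relaxed distance to $\widehat F$ over positive semi-definite matrices with diagonal at most $1$. The result $\kappa_0$ satisfies $\|\kappa_0-F\|_{\infty\to1}\le\beta\pi^2N^2$. It is therefore a reference kernel with $\alpha^2=\beta\pi^2$ and $R^2\le1/(\beta\pi^2)$.

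On fresh constraints, Theorem 5 yields a clustering $\widehat c$ with at most $\pi N/10$ errors. Let $\widehat\pi_c$ be its cluster fractions and put $\phi(u)=0.9\pi\,e_{\widehat c(u)}/\widehat\pi_{\widehat c(u)}$. Then $\|\phi(u)\|\le1$ and $\|\mu_c-0.9\pi e_c\|\le\pi/10$. This is a reference kernel with $\alpha=\pi$ and $R\le2$. Apply Theorem 5 once more. ∎

## 3. LOWER BOUNDS

We now show that both exponents are optimal for polynomial-time algorithms.

In learning parity with noise (LPN), a secret $s\in\mathbb F_2^d$ is drawn uniformly. A sample is a pair $(a,e)$, where $a$ is a uniform linear functional and $e$ is the sign $(-1)^{a(s)}$ flipped with probability $1/4$.

**Assumption.** *No algorithm running in time $2^{O(\sqrt d)}$ distinguishes LPN samples from samples with independent uniform signs, with constant advantage, for infinitely many $d$.*

Hardness at this level is used in cryptography [19]. The best known running time is $2^{O(d/\log d)}$ [6].

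Fix a small $\eta>0$ and take $d=r^2$. Identify $s$ with a polynomial of degree less than $r$ over $\mathbb F=\mathbb F_{2^r}$, and fix distinct points $x_1,x_2,\ldots\in\mathbb F$. Both constructions use kernels $K_{i,g,o}$ with $g\in\mathbb F$ and $o\in\mathbb F_2$. Such a kernel is *correct* if $o=\mathrm{Tr}(g\,s(x_i))$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. This encoding is related to reductions from dense to sparse noisy equations [5, 9]. Each kernel can be made positive semi-definite by adding a diagonal, which does not change its Laplacian.

The first construction consists of long chains, each with one hidden break. Let $\ell=Qr$ and $B=2^\ell$. Choose the integer constant $Q\ge1/\eta$ large enough that $V:=\sum_{i<r}\binom\ell i\le B^{\eta/8}$. For $T\subseteq[\ell]$ and $z\in\mathbb F_2^\ell$, write $\chi_T(z)=(-1)^{\sum_{i\in T}z_i}$.

There is a subspace $\mathcal C\subset\mathbb F_2^\ell$ with $|\mathcal C|\le2V$ on which every $\chi_T$ with $0<|T|<r$ is non-constant. To find it in time $\operatorname{poly}(B)$, repeatedly add a vector on which at least half of the remaining characters equal $-1$. Extend a basis of $\mathcal C$ to one of $\mathbb F_2^\ell$. Let $\mathrm{pos}(z)\in\{0,\dots,B-1\}$ have the coordinates of $z$ as its binary digits, with those along $\mathcal C$ least significant. The cosets of $\mathcal C$ are then intervals in this order.

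There are $B^2$ chains. Each has vertices $0,\dots,B$ and its own uniform vector $\mathbf g\in\mathbb F^\ell$. For every $t<B$ and $i\in[\ell]$, join $t$ to $t+1$ in the kernel $K_{i,\,g_i,\,1-z'_i}$, where $\mathrm{pos}(z')=t$. Add a positive and a negative anchor set, each of size $B^2(B+1)$. One more kernel, also counted as correct, connects the positive anchors with the vertices $0$ of all chains, and the negative anchors with the vertices $B$. Thus $N=3B^2(B+1)$, and $m=2\ell2^r+1\le N^\eta$ for large $r$.

For a given chain, put $z_i=\mathrm{Tr}(g_is(x_i))$. Some correct kernel joins $t$ to $t+1$ exactly when $t\ne\mathrm{pos}(z)$. The sum of the correct kernels therefore has two components, which we take as the classes. Vertex $t$ has class $f_t(z)=1-2\cdot\mathbf 1[\mathrm{pos}(z)<t]$. We have $\delta^*=0$ and $\pi=1/3$. Setting $\phi=\pm1$ on the anchors and $\phi=0$ elsewhere gives a reference kernel with $\alpha=2/3$.

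Put $J=\lceil3/\eta\rceil$ and $\beta_0=1/(5J(2\ell+1))$. A *noisy sign* for a vertex is a fresh random sign whose mean is $\beta_0$ times its class. The product of noisy signs for $u$ and $v$ is a constraint with symmetric noise and $\beta=\beta_0^2$.

**Lemma 8.** *Fix $h\le J$ positions on a chain, with repetitions allowed. From one LPN sample we can generate, in time $\operatorname{poly}(B)$, a uniform $\mathbf g$ and $h$ signs with the following property. Given $s$ and $\mathbf g$, the KL divergence of the law of true noisy signs from the generated law is at most $12J^2V^4/B^2$.*

*Proof.* True noisy signs at positions $t_1,\dots,t_h$ equal $\sigma\in\{\pm1\}^h$ with probability $2^{-h}F_\sigma(z)$, where

$$F_\sigma=\prod_{i\le h}(1+\beta_0\sigma_if_{t_i})=1+\sum_Tc_{\sigma,T}\,\chi_T.$$

The set $\{\mathrm{pos}<t\}$ is a disjoint union of at most $\ell$ affine subspaces. So the Fourier coefficients of $f_t$ have absolute sum at most $2\ell+1$. Expanding the product gives

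$$\sum_T\max_\sigma|c_{\sigma,T}|\le\big(1+\beta_0(2\ell+1)\big)^J-1\le\tfrac14.\tag{5}$$

Also $\sum_\sigma c_{\sigma,T}=0$ for each $T$, because $\sum_\sigma F_\sigma=2^h$.

Let $\widetilde F_\sigma$ be $F_\sigma$ without the terms with $0<|T|<r$. By (5), both functions take values in $[3/4,5/4]$. A coset of $\mathcal C$ on which $F_\sigma$ is constant contributes nothing to a removed coefficient. At most $J$ cosets contain a jump of $F_\sigma$, so each removed coefficient is at most $3JV/B$ in absolute value. Hence $|F_\sigma-\widetilde F_\sigma|\le3JV^2/B$. Bounding KL by the $\chi^2$ divergence shows that it suffices to sample from $2^{-h}\widetilde F_\sigma(z)$.

By (5), there is a distribution $(p_T)$ on the sets with $|T|\ge r$ such that $p_T\ge4\max_\sigma|c_{\sigma,T}|$. Draw $T$ from it. Consider the linear map sending $\mathbf g$ to the functional $s\mapsto\sum_{i\in T}\mathrm{Tr}(g_is(x_i))$. This map is onto, because a polynomial annihilated by all these functionals has at least $r$ roots and is zero.

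Given the sample $(a,e)$, draw $\mathbf g$ uniformly from the preimage of $a$. Then $\mathbf g$ is uniform and independent of $T$, and $\mathrm E[e\mid s,\mathbf g,T]=\chi_T(z)/2$. Output $\sigma$ with probability

$$2^{-h}\big(1+c_{\sigma,\emptyset}+2e\,c_{\sigma,T}/p_T\big).$$

These numbers are non-negative and sum to $1$. Their average over $T$ and $e$ is $2^{-h}\widetilde F_\sigma(z)$. ∎

**Theorem 9.** *Under the assumption, for every $\eta>0$, no polynomial-time algorithm using at most $N^{2/3-\eta}$ constraints attains error $1\%$ with probability $0.9$ on all instances. This holds even with $k=2$, $\delta^*=0$, $\pi=1/3$, $\alpha=2/3$, $m\le N^\eta$, and known symmetric noise with $\beta=\Theta_\eta(1/\log^2N)$.*

*Proof.* Suppose such a learner exists. For large $r$ it uses $n\le B^{2-\eta}$ constraints. Draw their $2n$ endpoints, together with a uniform challenge chain. The challenge chain receives an endpoint with probability at most $B^{-\eta}$. Some chain receives more than $J$ endpoints with probability at most $B^{2-\eta J}$. In either event, output a random guess.

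Otherwise, generate the signs of anchors directly and use Lemma 8 on each chain that receives an endpoint. Multiply the two signs of each pair. The total KL divergence is at most $24nJ^2V^4/B^2=O(B^{-\eta/2})$.

Let $\chi_{T_0}$ be the character giving the leading digit of $\mathrm{pos}$. It is non-trivial and constant on $\mathcal C$, so $|T_0|\ge r$. Draw the vector $\mathbf g$ of the challenge chain from a fresh sample $(a,e)$ as in Lemma 8, with $T=T_0$, and withhold $e$. Give the remaining chains uniform vectors. By Pinsker's inequality, on LPN samples this experiment is within total variation $o(1)$ of a true instance with an independent uniform challenge chain.

Run the learner with its time limit, and call positive the cluster containing most positive anchors. Let $\widetilde y$ be its prediction at a uniform vertex $t$ of the challenge chain. The chains hold a third of all points, so

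$$\Pr(\widetilde y\ne f_t(z))\le0.1+0.03+o(1).$$

With probability at least $1-\ell2^{-r}$, all values $s(x_i)$ are non-zero, and then $z$ is uniform. In that case

$$\mathrm E[-\chi_{T_0}(z)f_t(z)]=\mathrm E\,\frac{|2\,\mathrm{pos}(z)+1-B|}{B+1}=\frac12-o(1).$$

Thus $\mathrm E[-e\widetilde y]\ge\frac12(0.5-0.26)-o(1)$ on LPN samples. On samples with uniform signs, this expectation is $0$. We have a distinguisher with constant advantage and running time $\operatorname{poly}(N)=2^{O(\sqrt d)}$, a contradiction. ∎

Taking $\eta$ small, Theorem 9 excludes every bound $N^\vartheta\operatorname{poly}(m,1/\beta,\log N)$ with $\vartheta<2/3$. The second construction shows that Corollary 7 is also nearly tight.

**Theorem 10.** *Under the assumption, for every $\eta>0$, no polynomial-time algorithm without a reference kernel attains error $1\%$ with probability $0.9$ on all instances from $o(N/\log N)$ constraints. This holds even with two equal classes, $\delta^*=0$, $m\le N^\eta$ and $\rho_+=\rho_-=1/4$.*

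*Proof.* The points are the pairs $(t,o')$ with $0\le t<B$ and $o'\in\mathbb F_2$, where $B=2^{Qr}$ and $Q\ge2/\eta$. For each $t\ge1$, draw a uniform $g_t\in\mathbb F$ and let $i(t)\in[r]$ be congruent to $t$ modulo $r$. The kernel $K_{i(t),g_t,o}$ joins $(t-1,o')$ to $(t,o'+o)$ for both values of $o'$. The correct kernels form two disjoint paths, which are the classes. Up to a known sign, a pair at positions $t'\le t''$ has label $(-1)^{a(s)}$, where

$$a(s)=\sum_{t'<t\le t''}\mathrm{Tr}\big(g_t\,s(x_{i(t)})\big).$$

Draw $n+1$ pairs. Sort their endpoints by position and split them into groups at every gap of length at least $r$. The pairs form a multigraph on these groups.

A cycle in this multigraph, including a loop, gives a cyclic sequence of distinct endpoints. It has $p\ge1$ moves of length less than $r$, each possibly followed by a move to the partner endpoint. There are at most $(4n+4)^p$ such sequences. The short moves form disjoint paths, so each sequence occurs with probability at most $(2r/B)^p$. Since $nr=o(B)$, the multigraph is a forest with probability $1-o(1)$.

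In that case, the linear map from $(g_t)$ to the functionals $(a_1,\dots,a_{n+1})$ is onto. Otherwise there are polynomials $s_1,\dots,s_{n+1}$, not all zero, with $\sum_ja_j(s_j)=0$ for every $(g_t)$. Attach $s_j$ to both endpoints of pair $j$. For each $t$, the sum of the polynomials attached before position $t$ then vanishes at $x_{i(t)}$. Across a gap between groups this sum is constant and has $r$ roots, so it is zero. The sum over all endpoints is zero as well. Hence the polynomials in each group sum to zero, and removing leaves of the forest forces every $s_j=0$.

We can therefore draw $(g_t)$ uniformly from the preimage of the functionals of $n+1$ LPN samples, and use their signs, with the known corrections, as noisy labels. Give the first $n$ constraints to the learner. It predicts the true label of the last pair with probability at least $0.88-o(1)$. Comparing this prediction with the withheld label distinguishes LPN samples from uniform ones in time $2^{O(\sqrt d)}$. ∎

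## 4. CONCLUSIONS

Noisy pairwise constraints suffice to compete, in polynomial time, with the kernel combination that has the best eigengap. No clean labels or exact noise rates are needed. Under the LPN assumption, the required number of constraints has exponent $2/3$ in $N$ with a weak reference kernel, and exponent $1$ without one.

The algorithm outputs a clustering, and its final weights need not themselves have a small $\delta(\mathbf w)$. Theorem 9 uses flip rates $1/2-\Theta(1/\log^2N)$, and we have not proved the same bound at a fixed rate. Improving the dependence on $m$, and obtaining a version fast enough for experiments, also remain open.
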